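# Precision Matrix Estimation under Total Positivity in Nearly Cubic Time at a Data-Independent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a $p\times p$ Gaussian precision matrix under total positivity ($\mathrm{MTP}_2$) amounts to solving a log-determinant program over *M*-matrices. The projected Newton-like method of Cai, Cardoso, Palomar and Ying solves it with $O(p^3)$ operations per iteration. Its proven rate is asymptotic, requires strict complementarity, and can be arbitrarily close to one even for $p=3$. We give a randomized algorithm whose $k$-th iterate has relative error at most $2^{-k}$, for every $k$ and every instance that has a minimizer. With fast matrix multiplication, the initialization and each iteration take $\tilde O(p^3)$ arithmetic operations and $\tilde O(p^2)$ memory. Accuracy $\epsilon$ therefore costs $\tilde O(p^3\log(1/\epsilon))$ operations, with no dependence on any condition number. With classical matrix multiplication the exponent is $3.5$. The algorithm also finds the support of the minimizer after an explicit number of iterations, without strict complementarity.

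## 1 Introduction

A Gaussian distribution is $\mathrm{MTP}_2$ when its precision matrix has no positive off-diagonal entry. The constraint is useful in high dimensions, since the maximum likelihood estimator then exists with very few observations [2, 3]. It also lets the estimate be read as a generalized graph Laplacian [4]. This paper concerns the cost of computing the estimator.

Cai et al. [1] proposed the fast projected Newton-like (FPN) method for this task and proved that it converges. Under strict complementarity, they showed that it identifies the support in finitely many iterations and has an asymptotic linear rate [1, Theorems 4.4 and 4.5]. That rate is governed by the condition number of a scaled Hessian, and there is no bound on when it takes effect. We ask whether a rate that is global and the same for all data can be achieved at a comparable cost per iteration.

### 1.1 Contributions

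Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence inverted, in $O(n^\omega)$ operations. Put
$$\mathcal T:=p^3+p^{\omega+1/2}.$$
One may take $\omega<5/2$ [27], in which case $\mathcal T=O(p^3)$.

1. We give an algorithm whose error bound halves at every iteration. The initialization and each iteration cost $\tilde O(\mathcal T)$, and the only assumption is that a minimizer exists (Theorem 4.1).
2. A threshold applied to the iterates never reports a false edge. It returns the exact support once $k\ge\log_2(1/\rho_{\min})$, where $\rho_{\min}$ is the smallest nonzero partial correlation of the minimizer (Theorem 4.2).
3. We develop two tools. The first is a preconditioner for the Kronecker square of an *M*-matrix, which has condition number $\kappa=\tilde O(p)$ and remains cheap to invert after a nonnegative diagonal term is added. The second is an interior point scheme in which $\kappa$ is *added* to the usual number of steps, instead of multiplying it.

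**Notation.** We use the trace inner product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $M\succ0$ let $\|U\|_M=\|M^{1/2}UM^{1/2}\|$. Its dual norm is $\|\cdot\|_{M^{-1}}$, and $M\preceq cM'$ implies $\|U\|_M\le c\|U\|_{M'}$. The space of symmetric matrices with zero diagonal is $\mathcal Y$, and $\mathrm{off}(\cdot)$ projects onto it. For a positive semidefinite operator $\mathcal M$ on $\mathcal Y$, let $|Y|_{\mathcal M}^2=\langle Y,\mathcal MY\rangle$. The product $\odot$ and quotients of matrices are entrywise. The symbol $\tilde O$ hides powers of $\log p$ only. We count exact real arithmetic operations, comparisons, square roots and random draws.

## 2 Problem Formulation and Related Work

### 2.1 Problem formulation

Let $p\ge2$ and let $S$ be a sample covariance matrix with positive diagonal. Let $\lambda_{ij}=\lambda_{ji}\ge0$, and let $\mathcal E$ be a symmetric set of off-diagonal pairs. The problem of [1] is
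$$\min_{X\succ0}\ -\log\det X+\mathrm{tr}(XS)+\sum_{i\ne j}\lambda_{ij}|X_{ij}|\quad\text{s.t. } X_{ij}\le0\ (i\ne j),\quad X_{ij}=0\ ((i,j)\in\mathcal E).\tag{1}$$
We assume that the minimizer $X^\star$ exists, and write $\Sigma^\star=(X^\star)^{-1}$. It exists if all $\lambda_{ij}>0$ [1], and almost surely for two or more observations [2, 3].

After a diagonal rescaling of $X$, which affects none of our error measures, the objective is
$$f(X)=-\log\det X+\langle G,X\rangle,\qquad G_{ii}=1,\quad G_{ij}=\frac{S_{ij}-\lambda_{ij}}{\sqrt{S_{ii}S_{jj}}}.$$
Let $\mathcal A$ be the set of off-diagonal pairs outside $\mathcal E$. The optimality conditions are
$$\Sigma^\star=G+Y^\star,\qquad Y^\star\in\mathcal Y,\qquad Y^\star\ge0\text{ on }\mathcal A,\qquad\langle Y^\star,X^\star\rangle=0.\tag{2}$$
The inverse of an *M*-matrix is entrywise nonnegative, so $G_{ij}<0$ forces $X^\star_{ij}=0$. We move such pairs into $\mathcal E$. Since $G_{ij}\le\Sigma^\star_{ij}<1$ on $\mathcal A$, we then have $c_{ij}:=1-G_{ij}\in(0,1]$ on $\mathcal A$.

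### 2.2 Related work

Block coordinate descent [2, 4] takes $O(p^4)$ operations per cycle, and the proximal point method [5] solves linear systems of order $p^2$. Gradient projection [6] and FPN [1] have cheap iterations, but their speed depends on conditioning. Bridge-block decomposition [7] and max-det completion [8] are fast when the thresholded covariance matrix has favorable structure.

General interior point methods are less sensitive to conditioning, but are expensive at this size. For semidefinite programs of order $p$ with $\Theta(p^2)$ constraints, the bounds in [9, 10] are $p^{4.5+o(1)}$, even with matrix multiplication exponent $9/4$. For the related D-optimal design problem, leverage-score methods need either order $1/\epsilon$ iterations [11] or a condition-dependent setup phase [12]. We know of no earlier bound $O(p^c\log(1/\epsilon))$ with $c<4$ that holds for all instances of (1).

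Several ingredients come from earlier work. Rescaling and sparsifying an $\mathrm{MTP}_2$ precision matrix was used in [14] to post-process an estimate. Our warm start combines multiplicative and rank-one updates from optimal design [11, 13] with a polynomial potential from online learning [28]. Scaling up a tree and sampling the remaining terms is due to Koutis, Miller and Peng [19]; we apply it to a Kronecker square. Nested dissection [20] is used inside interior point methods in [21], and our lazy update rule is from [22]. The centering step is the classical primal-dual step [23]. Proximal terms have been combined with interior point methods before, for example in [24], but we have not found the additive bound of Proposition 3.5 in the literature.

## 3 Proposed Algorithm

We first compute a constant-accuracy estimate of $X^\star$ and sparsify it to a matrix $A$. We then work with the dual problem, which minimizes $-\log\det(G+Y)$ over $Y\in\mathcal Y$ with $Y\ge0$ on $\mathcal A$. Near the solution its Hessian is close to the sparse matrix $A\otimes A$. All proofs are in Appendix A.

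### 3.1 Approximating an *M*-matrix

If $X$ is a positive definite *M*-matrix, then $v=X^{-1}\mathbf 1$ is positive and
$$X=\sum_{i<j}|X_{ij}|v_iv_j\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)^{\!\top}+\sum_i\frac{e_ie_i^\top}{v_i}.\tag{3}$$
Thus $\mathrm{diag}(v)X\mathrm{diag}(v)$ is the Laplacian of a connected graph on $p+1$ vertices, with the row and column of one ground vertex deleted. Known results on Laplacians give the following.

**Lemma 3.1.** *Given such an $X$, one can compute the following in $\tilde O(p^\omega)$ operations, with failure probability at most $p^{-C}$ for any fixed $C$.*

*(a) A matrix $A=\sum_e g_eg_e^\top$ with $0.99X\preceq A\preceq1.01X$. The sum has $\tilde O(p)$ terms, and each $g_e$ has at most two nonzero entries.*

*(b) A matrix $T$ whose off-diagonal pattern is a forest, with $0\prec T\preceq A$ and $\mathrm{tr}(T^{-1}A)=\tilde O(p)$.*

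*(c) A matrix $B$ with $X^{-1}\preceq B\preceq4X^{-1}$, in a form that can be applied to a vector in $\tilde O(p)$ operations.*

### 3.2 Computing a warm start

For $(i,j)\in\mathcal A$ let $b_{ij}=(e_i-e_j)/\sqrt{2c_{ij}}$. The *atoms* are the vectors $e_i$ and the vectors $se_i+(1-s)b_{ij}$ with $s\in[0,1]$. The measure $\nu$ initially consists of a unit mass at each $e_i$ and the measure $ds$ on each segment. Each atom has an offset $o(a)$, initially zero. A symmetric matrix $\Theta$, also initially zero, defines scores $z$ and a feasible matrix $X$ by
$$z(a)=o(a)+a^\top\Theta a,\qquad X=\int\varphi(z(a))\,aa^\top d\nu,\qquad\varphi(z)=\max(z,0)^q+2^{-q}.\tag{4}$$

We set $q=\lceil C_1\log p\rceil$, $\eta=1/(1280q)$, $\delta=10^{-4}$ and $N=\lceil C_2pq^2\rceil$, where $C_1,C_2$ are absolute constants. The procedure performs one refresh and then $N$ updates.

- **Refresh.** Compute $X^{-1}$. While some $a\in\{e_i\}\cup\{b_{ij}\}$ has $a^\top X^{-1}a>8$, add to $\nu$ a new copy of $a$ with unit mass, choose its offset so that its score is $1$, and update $X$ and $X^{-1}$. Then set $\bar X=X$, compute $B$ for $\bar X$ by Lemma 3.1, and define
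$$m(X)=\langle\nabla f(\bar X),X-\bar X\rangle+\|X-\bar X\|_B^2.$$
- **Update.** Set $\Theta\leftarrow\Theta-\eta\nabla m(X)$ and recompute $X$ from (4). If $\|X-\bar X\|_B>\delta$, refresh.

Because the updates use the model $m$, only $\tilde O(\sqrt p)$ of them require a matrix inversion.

**Proposition 3.2.** *If all calls to Lemma 3.1 succeed, the procedure uses $\tilde O(\mathcal T)$ operations and returns a feasible $\hat X$ with $\|\hat X-X^\star\|_{\Sigma^\star}\le1/500$.*

### 3.3 Constructing the scaling operator

Apply Lemma 3.1 to $\hat X$ to get $A$ and $T$, which stay fixed from now on. Define $\mathcal KY=\mathrm{off}(AYA)$ on $\mathcal Y$. By duality,
$$|Y|_{\mathcal K}=\|Y\|_A,\qquad|\mathrm{off}(U)|_{\mathcal K^{-1}}=\min_{\Lambda\text{ diagonal}}\|U+\Lambda\|_{A^{-1}}.\tag{5}$$

Let $\sigma_e=g_e^\top T^{-1}g_e$, $\sigma=\sum_e\sigma_e=\tilde O(p)$ and $\Pi_e=g_eg_e^\top/\sigma_e$. Draw $p$ independent pairs $(e,e')$ with probabilities $\sigma_e\sigma_{e'}/\sigma^2$, and set
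$$P=2\kappa_0\,T\otimes T+\frac{\sigma^2}{p}\sum_{\text{drawn }(e,e')}(\Pi_e\otimes\Pi_{e'}+\Pi_{e'}\otimes\Pi_e),\qquad\kappa_0=\frac{8\sigma^2\log(4p^3)}{p}.\tag{6}$$
As an operator on $p\times p$ matrices, $P$ commutes with transposition. Its principal submatrix on the off-diagonal positions therefore defines an operator $\mathcal P$ on $\mathcal Y$. Put $\kappa=4(\kappa_0+1)=\tilde O(p)$.

Below, $\beta>0$ is a sufficiently small absolute constant. For a symmetric nonnegative matrix $D$ supported on $\mathcal A$, we write $\mathcal DY=D\odot Y$.

**Proposition 3.3.** *(a) With probability at least $1-1/(2p)$, we have $\mathcal K\preceq\mathcal P\preceq\kappa\mathcal K$.*

*(b) Let $x_0,x_1,\dots$ be $\tilde O(p)$ symmetric arrays indexed by $\mathcal A$, revealed one at a time, with $\|x_{t+1}-x_t\|\le1$. One can deterministically maintain $D$ with $|\log D-x_t|\le\beta$ entrywise on $\mathcal A$, so that $(\mathcal P+\mathcal D)^{-1}$ can be applied exactly in $\tilde O(p^2)$ operations. The maintenance takes $\tilde O(\mathcal T)$ operations in total and $\tilde O(p^2)$ memory.*

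### 3.4 Reducing the barrier parameter

Let $\xi=\beta^2/\kappa$. A pair $(Y,W)\in\mathcal Y^2$ is *$\mu$-centered* if both matrices are positive on $\mathcal A$, $W$ vanishes outside $\mathcal A$, and
$$\big\|[Y\odot W/\mu-1]_{\mathcal A}\big\|\le\xi.$$
Such a pair satisfies $\langle Y,W\rangle\le p^2\mu$. From here on, entrywise quotients are taken on $\mathcal A$ and set to zero elsewhere.

**Step$(U,\mu')$** starts from a $\mu$-centered pair, with $D$ within a factor $e^{\beta}$ of $W/Y$. It keeps $D$ fixed and does the following.

1. Compute $V=(\mathcal P+\mathcal D)^{-1}U$ and add $(-V,\mathcal DV)$ to $(Y,W)$.
2. Until the pair is $\mu'$-centered, compute $V=(\mathcal P+\mathcal D)^{-1}[(\mu'-Y\odot W)/Y]$ and add $(V,\mathcal PV)$ to $(Y,W)$.

**Lemma 3.4.** *Suppose $(1-\beta/p)\mu\le\mu'\le\mu$ and $\ell:=|(\mathcal P+\mathcal D)^{-1}U|_{\mathcal D}\le\beta\sqrt\mu$. Then Step ends after $O(\log p)$ solves, and its total change satisfies*
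$$\Delta W-\mathcal P\Delta Y=U,\qquad\|\Delta Y/Y\|+\|\Delta W/W\|=O(\beta).$$
*Let $d=-\langle\Delta Y,\Delta W\rangle$. If $\mu'=\mu$, then $d\ge-O(\xi^2\mu)$. If also $\ell=\beta\sqrt\mu$, then $d\ge\beta^2\mu/2$. The constants in $O(\beta)$ and $O(\xi^2\mu)$ do not depend on $\beta$.*

**Reduce$(Q,\bar s)$** takes a quadratic function $Q$ on $\mathcal Y$ with Hessian $\mathcal K$, a number $\bar s\in[1/p,1]$, and the current $\mu^\circ$-centered pair $(Y^\circ,W^\circ)$. It has two phases.

1. Start from $s=1$ and $\mu=\mu^\circ$. Until $(s,\mu)=(\bar s,\mu^\circ/4)$, put
$$s'=\max\{\bar s,(1-\gamma)s\},\qquad\mu'=\max\{\mu^\circ/4,(1-\gamma)\mu\},$$
call Step$((s'-s)W^\circ,\mu')$, and replace $(s,\mu)$ by $(s',\mu')$. Here $\gamma=1/(C_3p)$.
2. Repeatedly call Step$(\theta R,\mu)$, where
$$R=\nabla Q(Y)-W,\qquad\theta=\min\Big\{1,\ \frac{\beta\sqrt\mu}{|(\mathcal P+\mathcal D)^{-1}R|_{\mathcal D}}\Big\}.$$
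Stop when the values of $\theta$ sum to at least $C_4\kappa\log p$.

Here $C_3,C_4$ are large absolute constants. No linear system involving $\mathcal K$ is solved.

**Proposition 3.5.** *Suppose $\mathcal K\preceq\mathcal P\preceq\kappa\mathcal K$ and*
$$|\nabla Q(Y^\circ)-\bar sW^\circ|_{\mathcal K^{-1}}\le5p\sqrt{\mu^\circ}.\tag{7}$$
*Then Reduce calls Step $O((p+\kappa)\log p)$ times. It returns a $\mu$-centered pair with $\mu=\mu^\circ/4$ and $|\nabla Q(Y)-W|_{\mathcal K^{-1}}\le\sqrt\mu$.*

### 3.5 The complete method and its costs

Given $\Sigma_k\succ0$, we model the dual objective by
$$Q_k(Y)=-\langle\Sigma_k^{-1},Y\rangle+\tfrac12\|G+Y-\Sigma_k\|_A^2.$$

> **Algorithm 1**
>
> 1. Compute $\hat X$, $A$ and $\mathcal P$. Set $\Sigma_0=\hat X^{-1}$.
> 2. Set $Y=\mathbf1\mathbf1^\top-G$, $W_{ij}=1/c_{ij}$ on $\mathcal A$, $W=0$ elsewhere, and $\mu=1$.
> 3. Call Reduce$(Q_0,1/p)$. Then call Reduce$(Q_0,1)$ until $p\sqrt\mu\le1/200$.
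> 4. For $k=1,2,\dots$:
>    - Call Reduce$(Q_{k-1},1)$ to obtain $(Y_k,W_k)$, and set $\Sigma_k=G+Y_k$.
>    - Output $X_k=\Lambda_k-W_k$, where $\Lambda_k$ is the diagonal matrix minimizing $\|\Lambda-W_k-\Sigma_k^{-1}\|_{A^{-1}}$.

By Lemma 3.4, the array $\log(W/Y)$ moves by at most $1$ in each Step, so Proposition 3.3(b) supplies $D$ and the solves. Applying $\mathcal K$ or $\mathcal P$ costs $\tilde O(p^2)$, because $A$ and $T$ are sparse. Hence a call to Reduce that satisfies (7) costs $\tilde O(\mathcal T)$. Line 3 makes $O(\log p)$ calls. Finding $\Lambda_k$ requires a linear system with the $p\times p$ matrix $A^{-1}\odot A^{-1}$, and costs $O(p^\omega)$. All parts use $\tilde O(p^2)$ memory.

## 4 Convergence Analysis

**Theorem 4.1.** *Suppose that Problem (1) has a minimizer. With probability at least $1-1/p$, the following hold simultaneously for all $k\ge1$. The matrix $X_k$ is feasible,*
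$$\big\|(X^\star)^{-1/2}(X_k-X^\star)(X^\star)^{-1/2}\big\|\le\frac{2^{-k}}{10},\qquad f(X_k)-f(X^\star)\le4^{-k},$$
*and Algorithm 1 computes $X_k$ using $k\cdot\tilde O(p^3+p^{\omega+1/2})$ operations and $\tilde O(p^2)$ memory. The hidden factors do not depend on $S$, $\lambda$, $\mathcal E$ or $k$.*

The error bound is known in advance, so it can be used to read off the support. Let $\rho_{ij}(X)=|X_{ij}|/\sqrt{X_{ii}X_{jj}}$, and let $\rho_{\min}$ be the smallest nonzero value of $\rho_{ij}(X^\star)$.

**Theorem 4.2.** *On the event of Theorem 4.1, the set $\{(i,j):\rho_{ij}(X_k)>2^{-k-1}\}$ is contained in $\mathrm{supp}(X^\star)$ for every $k\ge1$. It equals $\mathrm{supp}(X^\star)$ whenever $k\ge\log_2(1/\rho_{\min})$.*

For comparison, the asymptotic contraction factor in [1, Theorem 4.5] is $1-\min(m_*,c\,m_*/M_*)$. Here $c$ depends on the line search, and $m_*,M_*$ are the extreme eigenvalues of $[H^{-1}]_{\mathcal S\mathcal S}H_{\mathcal S\mathcal S}$, where $H=\Sigma^\star\otimes\Sigma^\star$ and $\mathcal S=\mathrm{supp}(X^\star)$.

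Take $p=3$, $S_{ij}=r^{|i-j|}$ with $0<r<1$, $\lambda=0$, and $\mathcal E=\{(1,3),(3,1)\}$. Then $\Sigma^\star=S$ and $m_*=1$. The eigenvalues other than $1$ are those of $[H^{-1}]_{\mathcal E\mathcal E}H_{\mathcal E\mathcal E}$, namely $(1\pm r^4)/(1-r^2)^2$. That factor is therefore $1-\Theta((1-r)^2)$ as $r\to1$. The rate and cost in Theorem 4.1 are the same for all $r$.

## 5 Conclusions and Discussions

We have shown that the $\mathrm{MTP}_2$ estimator, with arbitrary penalties and disconnectivity constraints, can be computed to accuracy $\epsilon$ in $\tilde O(p^3\log(1/\epsilon))$ operations. Neither the rate nor support identification needs strict complementarity or a bound on conditioning.

The result has limitations. It concerns a new algorithm and does not sharpen the rate of FPN itself. It is stated in exact arithmetic, the constants are large, and we report no experiments. Fast matrix multiplication also lowers the cost of an FPN iteration to $O(p^\omega)$, so FPN may be faster on well-conditioned data. We do not know whether exponent $3$ can be reached with classical matrix multiplication.

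## Appendix A Proofs

For $X,X'\succ0$, let $r=\|X'-X\|_{X^{-1}}$ and $\mathrm{Br}(X',X)=f(X')-f(X)-\langle\nabla f(X),X'-X\rangle$. We use
$$\mathrm{Br}(X',X)\ge r-\log(1+r),\qquad\mathrm{Br}(X',X)\le\tfrac23r^2\ \text{ if }\ \tfrac34X\preceq X'\preceq\tfrac54X.\tag{8}$$
The first is the self-concordance inequality [25, Theorem 4.1.7]. The second follows by applying $x-\log(1+x)\le\frac23x^2$, valid for $|x|\le\frac14$, to eigenvalues.

### A.1 Proof of Lemma 3.1

Let $L$ be the Laplacian of a connected weighted graph with $p+1$ vertices and $n_e$ edges. We use three known results.

- Sampling $O(p\log p)$ edges by their leverage scores gives, with constant probability, a reweighted subgraph whose Laplacian lies between $0.99L$ and $1.01L$ [15].
- A spanning tree of total stretch $\tilde O(n_e)$ can be found in $\tilde O(n_e)$ time [16]. Its total stretch equals $\mathrm{tr}(L_{\rm tree}^+L)$ [17].
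- In expected time $\tilde O(n_e)$ one can compute a Cholesky factorization, with $\tilde O(n_e)$ nonzeros in expectation, of a matrix $\tilde L$ that satisfies $L/2\preceq\tilde L\preceq3L/2$ with high probability [18, Theorem 3.1].

Apply the first result to the graph in (3), computing leverage scores from $X^{-1}$. Apply the other two to the resulting sparse graph. Deleting the ground vertex and undoing the scaling preserves the spectral inequalities and the trace. This gives $A$, $T$, and a matrix $\tilde A$ with $A/2\preceq\tilde A\preceq3A/2$.

Take $B=1.6\tilde A^{-1}$. A grounded system is solved by extending its right-hand side to have sum zero, solving with $\tilde L$, and subtracting the ground value.

Each construction can be cut off at a constant multiple of its expected cost, and its spectral inequalities can be tested in $O(p^\omega)$ operations. Repeating $O(\log p)$ times gives the stated probability. ∎

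### A.2 Proof of Proposition 3.2

**Atoms.** An atom on a segment has $a^\top Ga=s^2+(1-s)^2+2s(1-s)\sqrt{c_{ij}/2}$. Hence every atom satisfies $\frac12\le a^\top Ga\le1$.

Each vector in (3) is a multiple of an atom, and $\langle G,X^\star\rangle=p$ by (2). So $X^\star$ is a finite sum
$$X^\star=\sum_a u^\star_a\,aa^\top,\qquad u^\star_a\ge0,\qquad\sum_au^\star_a\le2p.\tag{9}$$
An affine function $l$ on $[0,1]$ satisfies $\max l^2\le4\int l^2$. The initial $X$ therefore satisfies $X^\star\preceq8p2^qX$, and its objective gap $F_0$ is at most $p\log(8p2^q)+2^{-q}p^2=O(pq)$.

We track
$$F=f(\bar X)+m(X)-f(X^\star),\qquad\Phi=\int\Psi(z)\,d\nu-\langle\Theta,X^\star\rangle,$$
where $\Psi(z)=\max(z,0)^{q+1}/(q+1)+2^{-q}z$. This function is convex and $\Psi'=\varphi$. During a refresh we read $F$ as $f(X)-f(X^\star)$. Initially $F=F_0$ and $\Phi=0$.

**Effect of an update on $F$.** Before an update, $U=X-\bar X$ has $\|U\|_B\le\delta$. By convexity along segments, all atoms satisfy $a^\top\bar X^{-1}a\le8$, and so $a^\top Ba\le32$. Since $\nabla m=G-\bar X^{-1}+2BUB$, we get
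$$|a^\top\nabla m\,a|\le8+64\delta\le9.$$

We have $0\le\varphi'\le2q\varphi$, as one checks separately for $z\ge\frac12$ and $z<\frac12$. Each weight $u=\varphi(z)$ thus changes by a factor within $e^{\pm18q\eta}$, which lies in $[0.98,1.02]$, and $|\Delta u|\le4qu|\Delta z|$. Put
$$d=-\langle\nabla m,\Delta X\rangle=\eta^{-1}\int\Delta z\,\Delta u\,d\nu\ge0.$$
Then $\int(\Delta u)^2/u\,d\nu\le4q\eta d$.

For symmetric $V$ we have $(a^\top Va)^2\le32\,a^\top VB^{-1}Va$. Also $X\preceq(1+\delta)\bar X\preceq5B^{-1}$. By Cauchy–Schwarz,
$$\langle V,\Delta X\rangle^2\le4q\eta d\int u\,(a^\top Va)^2d\nu\le640q\eta d\,\|V\|_{B^{-1}}^2.$$
Hence $\|\Delta X\|_B^2\le d/2$, and
$$\Delta F=-d+\|\Delta X\|_B^2\le-d/2.\tag{10}$$
The new iterate $X^+$ lies between $\frac34\bar X$ and $\frac54\bar X$, so (8) gives
$$f(X^+)-f(X^\star)\le F^+-\tfrac13\|X^+-\bar X\|_B^2.\tag{11}$$

**Effect of an update on $\Phi$.** Convexity of $\Psi$ gives
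$$\Delta\Phi\le-\eta\langle\nabla m,X^+-X^\star\rangle=-\eta\langle\nabla m,X-X^\star\rangle+\eta d.$$
Let $r=\|X^\star-\bar X\|_{\bar X^{-1}}$. We have $\langle\nabla m,U\rangle\ge m(X)$ and $|\langle2BUB,\bar X-X^\star\rangle|\le8\delta r$. By (8),
$$\langle\nabla m,X-X^\star\rangle\ge F+r-\log(1+r)-8\delta r\ge F-64\delta^2.$$
The last step uses $\min_{r\ge0}\{r-\log(1+r)-tr\}=t+\log(1-t)\ge-t^2$ for $0\le t\le\frac12$. Together with (10), this yields
$$\Delta(\Phi+F)\le-\eta(F-64\delta^2).\tag{12}$$

**Effect of a refresh.** By (11), entering any refresh after the first lowers $F$ by at least $\delta^2/3$. Adding an atom changes $f$ by at most $1+2^{-q}-\log9\le-1$, and raises $\Phi$ by $\Psi(1)\le1$. So refreshes do not increase $\Phi+F$. Throughout the procedure $F$ is nonnegative and nonincreasing, and at most $F_0$ atoms are added.

**A lower bound on $\Phi$.** For any fixed $C_2$, we can choose $C_1$ so that
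$$2^q\ge16pN(q+1)+N(p^2+F_0).$$
At all times $|a^\top\Theta a|\le N$ for every atom, and all scores are at least $-N$. The mass of $\nu$ is at most $p^2+F_0$, so the linear part of $\Psi$ contributes at least $-1$.

Let $z^*=\max_aa^\top\Theta a$. By (9), $\langle\Theta,X^\star\rangle\le2p\max(z^*,0)$, which is at most $8p$ if $z^*\le4$. Suppose instead that $z^*>4$. A quadratic bounded by $N$ on $[0,1]$ has derivative bounded by $8N$, by the Markov brothers' inequality. So the score is at least $z^*/2$ on a set of measure at least $1/(4N)$. The power part of $\Psi$ then contributes at least
$$\frac{(z^*/2)^{q+1}}{4N(q+1)}\ge2pz^*.$$
In both cases $\Phi\ge-8p-1$.

**Accuracy and cost.** Summing (12) shows that after $t\le N$ updates,
$$F\le64\delta^2+\frac{F_0+8p+1}{\eta t}=64\delta^2+O(pq^2/t).\tag{13}$$
The implied constant does not depend on $C_1$ or $C_2$. For large $C_2$, the final gap is at most $65\delta^2$. Since $\langle\nabla f(X^\star),\hat X-X^\star\rangle\ge0$, (8) gives $\|\hat X-X^\star\|_{\Sigma^\star}\le1/500$.

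On each segment, the integrand in (4) is piecewise polynomial of degree $O(q)$, with breakpoints at the roots of a quadratic. So $X$ is computed exactly in $\tilde O(p^2)$ operations, as is $BUB$. Each added atom costs $O(p^2)$, by a rank-one update of the inverse. These costs total $\tilde O(p^3)$.

After $\lceil\sqrt p\rceil$ updates, (13) gives $F=\tilde O(\sqrt p)$. Each later refresh lowers $F$ by at least $\delta^2/3$. There are thus $\tilde O(\sqrt p)$ refreshes in all, each with a further cost of $\tilde O(p^\omega)$. ∎

### A.3 Proof of Proposition 3.3

**Part (a).** We use the matrix Chernoff bound [26] in the following form. If independent positive semidefinite matrices of order $n$ have expected sum $M\succ0$, and each is at most $\varrho M$, then their sum lies between $M/2$ and $2M$ with probability at least $1-2ne^{-1/(8\varrho)}$.

Here $\mathbb E[P/2]=M:=\kappa_0T\otimes T+A\otimes A$. Since $\Pi_e\preceq T$, each random term of $P/2$ is at most $\varrho M$ with $\varrho=\sigma^2/(p\kappa_0)$. The deterministic term can be split into pieces obeying the same bound. With $n=p^2$, the failure probability is at most $1/(2p)$. Outside that event,
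$$A\otimes A\preceq M\preceq P\preceq4M\preceq\kappa\,A\otimes A.$$
Restricting to $\mathcal Y$ proves (a).

**Part (b).** We treat all $p(p-1)$ off-diagonal positions as separate unknowns. Symmetric right-hand sides then have symmetric solutions. Let $M_0$ be the principal submatrix of $2\kappa_0T\otimes T$ on these positions, plus a nonnegative diagonal matrix.

*Ordering.* Number the vertices of the forest in depth-first preorder, visiting the child with the largest subtree last. Consider a vertex in $\{1,\dots,r\}$ with a neighbor beyond $r$. It is either $r$ itself, or an ancestor of $r$ whose child toward $r$ is not its last child. In the second case that child's subtree is at most half as large as the ancestor's. So there are at most $w=1+\log_2p$ such vertices.

Partition $\{1,\dots,p\}$ into dyadic intervals, of length at most $n_l=O(p/2^l)$ at level $l$. For an interval $I$, let $I^\circ$ consist of its vertices that have no neighbor to the right of $I$. Then $|I\setminus I^\circ|\le w$, and $I^\circ$ has at most $2w$ outside neighbors. If $I$ and $J$ are disjoint, no edge joins $I^\circ$ to $J^\circ$.

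*Factorization.* A *box* of level $l$ is the set of off-diagonal positions in $I^\circ\times J^\circ$, for intervals $I,J$ of that level. A box contains its four children, and $M_0$ does not couple distinct boxes of the same level.

The *pivots* of a box are its positions that lie in no child. Its *boundary* consists of the outside positions coupled to it. Both sets have size $\tilde O(n_l)$. Because boxes of equal level are uncoupled, every boundary position is a pivot of an ancestor.

Eliminate the pivots box by box, from the leaves upward. Eliminating the pivots of a box involves only those pivots and its boundary. This gives a block factorization $M_0=L\Omega L^\top$, with $L$ unit lower triangular and $\Omega$ block diagonal, and we store $\Omega^{-1}$. The cost is $\sum_l4^l\tilde O(n_l^\omega)=\tilde O(p^\omega)$. The storage, and the cost of a solve, are $\sum_l4^l\tilde O(n_l^2)=\tilde O(p^2)$.

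*Low-rank changes.* Consider a positive definite matrix $M_0+ZCZ^\top$, where $C$ is diagonal and invertible, and $Z$ has $\tilde O(p)$ columns with at most four nonzeros each. We store $L^{-1}Z$ and the inverse of $C^{-1}+Z^\top M_0^{-1}Z$. The Woodbury formula then gives solves in $\tilde O(p^2)$ operations.

We claim that appending $k$ columns costs $\tilde O(p^2k^{\omega-2})$. Forward substitution on a column touches only boxes that meet its support, hence at most four boxes per level. Let $r_b$ count the old and new columns that touch box $b$. On each level, $\sum_br_b=\tilde O(p)$.

Box $b$ contributes to the new columns of $L^{-1}Z$ and of $(L^{-1}Z)^\top\Omega^{-1}L^{-1}Z$. Its contribution takes a constant number of matrix products. Their dimensions are $\tilde O(n_l+r_b)$, and one dimension is at most $k$. They cost $\tilde O((n_l+r_b)^2k^{\omega-2})$, which sums over all boxes to $\tilde O(p^2k^{\omega-2})$. Bordering the stored inverse by the Schur complement formula has the same cost. This proves the claim.

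*Lazy updates.* Let $2^h$ be the least power of two that is at least $\sqrt p$. Every $2^h$ steps, reset $D=\exp(x_t)$, factor the corresponding $M_0$, and append the $2p$ sampled columns of (6). This costs $\tilde O(p^\omega)$.

Count $t$ from the last such rebuild. At time $t$, reset an entry of $D$ if, for some $2^j$ dividing $t$, that entry of $x_t-x_{t-2^j}$ is at least $\beta/(2h)$ in absolute value. Each changed entry appends one column to $Z$.

The time since an entry was last reset splits into at most $2h$ dyadic intervals, none of which triggered a reset. Hence $|\log D-x_t|\le\beta$.

If $2^j$ is the largest power of two dividing $t$, then $\tilde O(4^j)$ entries are reset, because $\|x_t-x_{t-2^i}\|\le2^i$ for $i\le j$. Between rebuilds we therefore append $\tilde O(p)$ columns, at total cost
$$\sum_{j\le h}2^{h-j}\,\tilde O\big(p^24^{j(\omega-2)}\big)=\tilde O(p^{5/2}+p^\omega).$$
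There are $\tilde O(\sqrt p)$ rebuilds, so the total is $\tilde O(\mathcal T)$. ∎

### A.4 Proof of Lemma 3.4

The first move has $\Delta W-\mathcal P\Delta Y=U$, and each correction contributes zero to this difference. In a correction, $\mathcal PV=E/Y-\mathcal DV$, where $E=[\mu'-Y\odot W]_{\mathcal A}$. So $W$ stays supported on $\mathcal A$.

Rescale so that $\mu=1$. The constants in the following estimates do not depend on $\beta$. While the pair stays within a factor $1+O(\beta)$ of its initial value, the entries of $Y\odot W$, $D\odot Y\odot Y$ and $D\odot Y/W$ on $\mathcal A$ are all $1+O(\beta)$.

Let $x$ and $y$ be the relative changes of $Y$ and $W$ on $\mathcal A$ in the first move. Then $\|x\|=(1+O(\beta))\ell$, and $y=-(1+O(\beta))x$ entrywise. Afterwards $\|E\|=O(\beta)$, and $\|E\|=O(\beta^2)$ if $\mu'=\mu$.

In a correction, $|V|_{\mathcal D}^2\le\langle V,E/Y\rangle$. Hence both relative changes have norm $O(\|E\|)$. The new error is
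$$(D\odot Y-W)\odot V-V\odot\mathcal PV,$$
whose norm is $O(\beta\|E\|+\|E\|^2)\le\|E\|/2$. By induction the error halves at each correction, and the corrections together have relative size $O(\beta)$. This proves the first assertions.

Now let $\mu'=\mu$, so that the corrections have total relative size $O(\beta^2)$. If $\ell=\beta$, then $d=\beta^2(1+O(\beta))\ge\beta^2/2$. For any $\ell$, the total relative changes satisfy $(1+x)(1+y)=1+\zeta$ entrywise, with $\|\zeta\|=O(\xi)$. Thus $-xy=x(x-\zeta)/(1+x)\ge-\zeta^2/2$, and $d\ge-O(\xi^2)$. ∎

### A.5 Proof of Proposition 3.5

Throughout, $\mu^\circ/4\le\mu\le\mu^\circ$.

**Phase 1.** This phase maintains $W-\mathcal P(Y-Y^\circ)=sW^\circ$. Taking the inner product with $Y-Y^\circ$ gives
$$|Y-Y^\circ|_{\mathcal P}^2+\langle Y^\circ,W\rangle+s\langle Y,W^\circ\rangle=\langle Y,W\rangle+s\langle Y^\circ,W^\circ\rangle\le2p^2\mu^\circ.\tag{14}$$
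All terms on the left are nonnegative. For $V=(\mathcal P+\mathcal D)^{-1}(sW^\circ)$ we obtain
$$|V|_{\mathcal P+\mathcal D}^2=\langle W,V\rangle-\langle Y-Y^\circ,\mathcal PV\rangle\le O(p\sqrt\mu)\,|V|_{\mathcal P+\mathcal D}.$$
Since $|s'-s|\le\gamma s$, Lemma 3.4 applies when $C_3$ is large. The phase takes $O(p\log p)$ steps.

**The state after Phase 1.** We use two potentials. The first is $h=|R|_{\mathcal P^{-1}}^2$. The second, $\Gamma$, is the value at $Y$ of
$$Q(Y)-\mu\sum_{\mathcal A}\log Y_{ij}$$
minus its minimum. Let $Y^\dagger$ be the minimizer, so that $W^\dagger:=\nabla Q(Y^\dagger)=\mu/Y^\dagger$. We claim that at the start of Phase 2,
$$h_0=O(p^2\mu),\qquad\Gamma_0=O(p^2\mu\log p).\tag{15}$$

Put $R^\circ=\nabla Q(Y^\circ)-\bar sW^\circ$. Then $R=R^\circ-(\mathcal P-\mathcal K)(Y-Y^\circ)$, so (7) and (14) bound $h_0$. Expanding $Q$ at $Y^\circ$ and using $\langle W^\circ,Y^\dagger\rangle\ge0$ gives
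$$Q(Y)-Q(Y^\dagger)\le\bar s\langle W^\circ,Y\rangle+\langle R^\circ,Y-Y^\circ\rangle+\tfrac12|Y-Y^\circ|_{\mathcal K}^2+\tfrac12|R^\circ|_{\mathcal K^{-1}}^2=O(p^2\mu).$$
Next, the identity $|Y-Y^\dagger|_{\mathcal K}^2=\langle Y-Y^\dagger,W+R-W^\dagger\rangle$ implies
$$\langle Y^\dagger,W\rangle\le\langle Y,W\rangle+\langle Y^\dagger,W^\dagger\rangle+\tfrac14|R|_{\mathcal K^{-1}}^2=O(\kappa p^2\mu).$$
As $W_{ij}\ge\mu/(2Y_{ij})$ on $\mathcal A$, each ratio $Y^\dagger_{ij}/Y_{ij}$ is $O(\kappa p^2)$. The logarithmic terms therefore contribute $O(p^2\mu\log p)$, which proves (15).

**One step of Phase 2.** Call a step *short* if $\theta<1$ and *full* otherwise. By Lemma 3.4, $d\ge\beta^2\mu/2$ on short steps and $d\ge-O(\xi^2\mu)$ on full steps. With $V=-\Delta Y/\theta$ we have
$$R=\mathcal PV+\Delta W/\theta,\qquad R^+=(1-\theta)R+\theta(\mathcal P-\mathcal K)V.$$
The first identity gives $h\ge|V|_{\mathcal P}^2+2d/\theta^2$. The second, with convexity and $0\preceq\mathcal P-\mathcal K\preceq(1-1/\kappa)\mathcal P$, gives
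$$h^+\le(1-\theta)h+\theta(1-1/\kappa)|V|_{\mathcal P}^2.\tag{16}$$
Consequently,
$$h^+\le(1-\theta/\kappa)h+O(\theta\xi^2\mu),\qquad h-h^+\ge2d/\theta.\tag{17}$$

By convexity, the logarithmic part of $\Gamma$ changes by at most $-\mu\sum_{\mathcal A}\Delta Y_{ij}/Y_{ij}^+\le-\langle W^+,\Delta Y\rangle+O(\xi\mu)$. Since $\langle R,\Delta Y\rangle=-\theta|V|_{\mathcal P}^2-d/\theta$, we get
$$\Gamma^+-\Gamma\le\langle R,\Delta Y\rangle+d+\tfrac12|\Delta Y|_{\mathcal K}^2+O(\xi\mu)\le-\tfrac\theta2|V|_{\mathcal P}^2-d\big(\tfrac1\theta-1\big)+O(\xi\mu).$$
The quantity $d(1/\theta-1)$ is nonnegative on both kinds of step. Adding (16) yields
$$h^++2\Gamma^+\le h+2\Gamma-\theta h+O(\xi\mu).\tag{18}$$

**Counting steps.** Consider the first $n$ steps of Phase 2, and put $\tau_t=1+\theta_1+\dots+\theta_t$. The stopping rule gives $\tau_n=O(\kappa\log p)$, which also bounds the number of full steps. Summation by parts and (18) give
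$$\sum_{t\le n}\tau_t(h_{t-1}-h_t)\le h_0+\sum_{t\le n}\theta_th_{t-1}\le2h_0+2\Gamma_0+O(n\xi\mu).$$
By (17), each short step contributes at least $\beta^2\mu\tau_t/\theta_t$ to the left side. The full steps together contribute at least $-O(\tau_n^2\xi^2\mu)=-O(\mu\log^2p)$. With (15), we obtain
$$\sum_{\rm short}\frac{\tau_t}{\theta_t}=O(p^2\log p+n).$$
On the other hand, $\sum_t\theta_t/\tau_t\le\log\tau_n=O(\log p)$. By Cauchy–Schwarz, the number $n_s$ of short steps satisfies
$$n_s^2=O\big((p^2\log p+n)\log p\big).$$
Since $n\le n_s+\tau_n$, it follows that $n=O((p+\kappa)\log p)$. In particular the phase terminates.

At termination, the first inequality in (17) gives $h\le p^{-C_4}h_0+O(\kappa\xi^2\mu)$. Hence, for large $C_4$ and small $\beta$,
$$|R|_{\mathcal K^{-1}}^2\le\kappa h\le\kappa p^{-C_4}h_0+O(\beta^4\mu)\le\mu.\qquad∎$$

### A.6 Proof of Theorem 4.1

All randomness is used in line 1 of Algorithm 1. With probability at least $1-1/p$, every call to Lemma 3.1 succeeds and Proposition 3.3(a) holds. We work on this event.

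Let $\mu_0$ be the value of $\mu$ after line 3. Put
$$\varepsilon_k=2^{-k}p\sqrt{\mu_0},\qquad r_k=\|\Sigma_k-\Sigma^\star\|_A,$$
so that $1/400<\varepsilon_0\le1/200$. Proposition 3.2 and Lemma 3.1 give
$$0.98A\preceq X^\star\preceq1.02A,\qquad r_0\le1/400.$$

**Accuracy of the model.** Let $W^\star=-\mathrm{off}(X^\star)$ and $\Xi_k=\Sigma_k^{-1}-X^\star+A(\Sigma_k-\Sigma^\star)A$. Then
$$\nabla Q_k(Y)=W^\star+\mathcal K(Y-Y^\star)-\mathrm{off}(\Xi_k).\tag{19}$$
If $r_k\le1/50$, then $\Sigma_k\succ0$ and
$$\|\Xi_k\|_{A^{-1}}\le r_k/10,\qquad\|\Sigma_k^{-1}-X^\star\|_{A^{-1}}\le1.1r_k.\tag{20}$$
To see this, apply a congruence that makes $A=I$. In operator norm, $X^\star$ is then within $0.02$ of $I$, and $\Sigma_k^{-1}$ is within $0.043$ of $I$. With $E=\Sigma_k-\Sigma^\star$ we have $\Xi_k=(I-\Sigma_k^{-1})EX^\star+E(I-X^\star)$, which gives (20).

**Initialization.** The pair in line 2 is $1$-centered. We verify (7) with $\bar s=1/p$.

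Since $\Sigma^\star$ has unit diagonal and entries at most $1$, we have $\|\mathbf1\mathbf1^\top\|_{X^\star}=\mathbf1^\top X^\star\mathbf1\le\langle\Sigma^\star,X^\star\rangle=p$. Hence $\|Y-Y^\star\|_{X^\star}\le p+\sqrt p$. Also $W=-\mathrm{off}\big(\sum_{\mathcal A}b_{ij}b_{ij}^\top\big)$, and $b_{ij}^\top\Sigma^\star b_{ij}\le1$ by (2). Finally, $\|X^\star\|_{\Sigma^\star}=\sqrt p$. By (5), (19) and (20),
$$|\nabla Q_0(Y)-W/p|_{\mathcal K^{-1}}\le1.03\big(\sqrt p+(p+\sqrt p)+p\big)+r_0/10\le5p.$$
Every later call with $Q_0$ satisfies (7) by the conclusion of Proposition 3.5.

**Contraction.** We prove by induction that $r_k\le3\varepsilon_k$ and that every call satisfies (7). Note that $3\varepsilon_k\le1/50$.

The call producing $(Y_k,W_k)$ leaves a residual $R_k$ with $|R_k|_{\mathcal K^{-1}}\le\varepsilon_k$. By (19),
$$\mathcal K(Y_k-Y^\star)=W_k-W^\star+R_k+\mathrm{off}(\Xi_{k-1}).\tag{21}$$
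By (2),
$$\langle Y_k-Y^\star,W_k-W^\star\rangle=\langle Y_k,W_k\rangle-\langle Y_k,W^\star\rangle-\langle Y^\star,W_k\rangle\le\varepsilon_k^2.\tag{22}$$
Pairing (21) with $Y_k-Y^\star$ gives $r_k^2\le\varepsilon_k^2+r_k(\varepsilon_k+r_{k-1}/10)$. Therefore
$$r_k\le2\varepsilon_k+r_{k-1}/10\le3\varepsilon_k.$$
Moreover, (19) and (20) give $|\nabla Q_k(Y_k)-W_k|_{\mathcal K^{-1}}\le\varepsilon_k+(r_k+r_{k-1})/10\le2\varepsilon_k$. This is (7) for the next call, and the induction is complete. The cost bound now follows from Proposition 3.2 and Section 3.5.

**The primal iterate.** By (21), $|W_k-W^\star|_{\mathcal K^{-1}}\le4.6\varepsilon_k$. By (5), some diagonal $\Lambda$ therefore has $\|\Lambda-W_k-X^\star\|_{A^{-1}}\le4.6\varepsilon_k$. The choice of $\Lambda_k$ and (20) give
$$\|X_k-X^\star\|_{A^{-1}}\le4.6\varepsilon_k+2\cdot3.3\varepsilon_k.$$
Hence $\|X_k-X^\star\|_{\Sigma^\star}\le12\varepsilon_k\le2^{-k}/10$. In particular $X_k\succ0$. Its off-diagonal part is $-W_k$, so it is feasible.

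Finally, (22) gives $\langle Y^\star,W_k\rangle\le\varepsilon_k^2+3\cdot4.6\,\varepsilon_k^2\le15\varepsilon_k^2$. Since $\nabla f(X^\star)=-Y^\star$, (8) yields
$$f(X_k)-f(X^\star)=\langle Y^\star,W_k\rangle+\mathrm{Br}(X_k,X^\star)\le111\varepsilon_k^2\le4^{-k}.\qquad∎$$

### A.7 Proof of Theorem 4.2

Let $t=2^{-k}/10$. Theorem 4.1 implies $|[X_k-X^\star]_{ij}|\le t\sqrt{X^\star_{ii}X^\star_{jj}}$ for all $i,j$.

If $X^\star_{ij}=0$, then $\rho_{ij}(X_k)\le t/(1-t)<2^{-k-1}$. If $\rho_{ij}(X^\star)\ge2^{-k}$, then $\rho_{ij}(X_k)\ge(2^{-k}-t)/(1+t)>2^{-k-1}$. ∎
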